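# Every Boolean function in high dimension is the sign of a polynomial with fewer than a third of the monomials

Claude

*Autonomous unpublished manuscript*

## Abstract

The threshold density of a Boolean function is the least number of monomials in a real polynomial whose sign agrees with the function on $\{-1,1\}^n$. Its maximum $\Pi(n)$ over all functions is known exactly for $n\le5$, and the best published bound for general $n$ is $0.75\times2^n$. This paper proves that $\Pi(n)\le0.332\times2^n$ for all sufficiently large $n$. The coefficients can be taken to be integers of total absolute value $O(2^n)$, which is the optimal order. The proof alternates between thresholding the coefficients and correcting the values. Two ideas let it work for every function. Noise supported on affine subspaces where the function is constant can be introduced at almost no cost. A fixed point argument then matches the margin at each input to the noise that this input receives.

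**Index terms:** Boolean Function, Polynomial Threshold Function, Threshold Density, Sign-Representation, Message Passing

## 1 Introduction

A higher-order neuron thresholds a weighted sum of products of its inputs. With inputs in $\{-1,1\}$, such a unit can compute any Boolean function (BF) if all $2^n$ products are available. The number of products that it needs for a given BF is the *threshold density* of that function. The maximum over all $n$-variable BFs is denoted by $\Pi(n)$.

Sezener and Oztop (2015) showed that $\Pi(4)=9$, $\Pi(5)=11$ and $\Pi(6)\le26$. These values lie well below the general bound $\Pi(n)\le0.75\times2^n$ of Oztop (2006), which Oztop (2026) still reports as the best known. Amano (2010) obtained $0.617\times2^n$ for almost all BFs, and counting gives the lower bound $0.11\times2^n$ (see O'Donnell & Servedio, 2008). Oztop and Asada (2022) attained $0.75\times2^n$ with integer coefficients of size $2^{O(n2^n)}$. Here we show that, for large $n$, every BF can be sign-represented with at most $0.332\times2^n$ monomials and total weight $O(2^n)$.

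The iteration that we use is a form of approximate message passing with divergence-free nonlinearities (Ma & Ping, 2017). Dudeja, Lu and Sen (2023) proved Gaussian behavior of such iterations for randomly signed Hadamard matrices. Gorini, Jones, Kunisky and Pesenti (2026) treated punctured Walsh–Hadamard matrices through tree-like diagrams. Our use of orthogonal increments follows Montanari (2019) and El Alaoui and Sellke (2022). In our problem the spectrum of the BF is arbitrary, so the Gaussian variables may be correlated and their variances may differ between coordinates. We prove the version that we need in Section 5.

## 2 Tools for sign-representation

### 2.1 The standard form

Fix a BF $f$ and put $N=2^n$. Let $\mathbf D_n$ be the Sylvester-type Hadamard matrix, and let
$$U=N^{-1/2}\,\mathbf D_n\,\mathrm{diag}(\mathbf f).$$
This matrix is orthogonal and has entries $\pm N^{-1/2}$. Its rows are indexed by monomials $j$ and its columns by inputs $x$. A coefficient vector $v$ sign-represents $f$ exactly when $U^Tv>0$.

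We write $\langle u\rangle$ for the average of the $N$ entries of $u$. Functions of vectors act entrywise. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor, and the operator norm of a matrix. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 2.2 Inputs that can be corrected cheaply

The first lemma is the usual cube lemma argument. O'Donnell and Servedio (2008) already showed that weak sign-representations with $o(2^n)$ monomials always exist.

**Lemma 2.1.** For every $k$ there is $\delta>0$ such that, for large $n$, every BF has a set $S$ of at least $\delta N$ inputs for which $U\mathbf 1_S$ has at most $2^{-k}N$ nonzero entries.

*Proof.* Identify the inputs with $\mathbb F_2^n$, and let $S_0$ be the larger level set of $f$. Suppose that $S_i$ has density $p$ and is invariant under a subspace $W_i$ of dimension $i$. The average over $w$ of the density of $S_i\cap(S_i+w)$ is $p^2$. Hence some $w\notin W_i$ gives density at least $p^2-2^i/N$. Call this intersection $S_{i+1}$, and adjoin $w$ to $W_i$.

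The set $S=S_k$ has density at least $2^{-2^k}-o(1)$. The function $f\mathbf 1_S=\pm\mathbf 1_S$ is invariant under $W_k$, so its spectrum lies in $W_k^\perp$. ∎

### 2.3 Removing a small error

The next lemma iterates the sampling method of Bruck and Smolensky (1992).

**Lemma 2.2.** Let $0<\alpha\le1$ and $\langle u^2\rangle\le2^{-12}\alpha^4$. Then some $w$ with at most $\alpha N+n$ nonzero entries satisfies $\|U^Tw-u\|_\infty\le2\alpha$.

*Proof.* Put $u_1=u$ and $\alpha_i=2^{-i}\alpha$. In round $i$, sample $\lceil\alpha_iN\rceil$ coordinates of $Uu_i$ independently, with probabilities proportional to their absolute values. Let $w_i$ be the resulting unbiased estimate of $Uu_i$.

We have $\|Uu_i\|_1\le N\langle u_i^2\rangle^{1/2}$. By Hoeffding's inequality, each entry of $u_i-U^Tw_i$ therefore has fourth moment at most $16\langle u_i^2\rangle^2/\alpha_i^2$. Let $u_{i+1}$ retain those entries of this difference that exceed $\alpha_i$ in absolute value. For some outcome,
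$$\langle u_{i+1}^2\rangle\le16\langle u_i^2\rangle^2/\alpha_i^4 .$$
By induction $\langle u_{i+1}^2\rangle\le2^{-12}\alpha^4\,16^{-i}$, so $\|u_{n+1}\|_\infty\le\alpha$. Take $w=w_1+\dots+w_n$. ∎

## 3 Two scalar rules

The construction uses one rule to make values positive and another to make coefficients zero. Throughout,
$$a^2=0.935,\qquad b=1.3,\qquad\kappa=2.686 .$$
In this section $Z$ is a standard normal variable, and $\mathrm{He}_k$ is the monic Hermite polynomial of degree $k$.

### 3.1 The rule for values

**Lemma 3.1.** There is a function $F\ge m_0>0$ with an expansion
$$F(aZ)=1+aZ+\sum_{k\ge2}F_k\,\mathrm{He}_k(Z)/\sqrt{k!}$$
such that $\sum_{k\ge2}F_k^2\le0.135$ and
$$\sum_{k\ge2}F_k^2(1-q^k)\le0.0147+0.22\,a^2(1-q)\qquad(0\le q\le1).\tag{1}$$

*Proof.* Let $\theta=0.55$, $p=\Phi(\theta)=0.708840\ldots$ and $M=\varphi(\theta)+\theta p=0.732806\ldots$. Define
$$F(w)=m_0+(w+\theta a)_+/p,\qquad m_0=1-aM/p>0.0003 .$$
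Then $\mathbb EF(aZ)=\mathbb EF'(aZ)=1$, which gives the first two terms of the expansion. Also
$$\sum F_k^2=a^2\big[(p+\theta M-M^2)/p^2-1\big]<0.135 .$$

Let $Z,Z'$ be standard normal with correlation $q$, and put $p_q=\mathbb P(Z>-\theta,\ Z'>-\theta)$. Differentiating $\mathbb EF(aZ)F(aZ')$ in $q$ gives
$$\sum kF_k^2q^{k-1}=a^2(p_q/p^2-1).$$
Since $2\theta^2\le1$, the function $e^{-\theta^2/(1+q)}/\sqrt{1+q}$ decreases on $[0,1]$. Therefore
$$\frac{dp_q}{dq}=\frac{e^{-\theta^2/(1+q)}}{2\pi\sqrt{1-q^2}}\ge\frac{\varphi(\theta)}{2\sqrt{\pi(1-q)}},$$
and so $p_q\le p-\varphi(\theta)\sqrt{(1-q)/\pi}$. Integrate once more and write $\nu=a^2(1-q)$. The left side of (1) is at most
$$\frac{1-p}{p}\,\nu-\frac{2\varphi(\theta)}{3\sqrt\pi\,ap^2}\,\nu^{3/2}\le0.4108\,\nu-0.2654\,\nu^{3/2}\le0.0147+0.22\,\nu .\qquad∎$$

### 3.2 The rule for coefficients

The second rule is an unbiased rounding of a real number $\rho$ that often returns zero. Its error is measured after subtracting $bZ$, because Lemma 2.1 will make that part harmless.

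**Lemma 3.2.** There are random variables $G(\rho)$ and events $K(\rho)$, for $\rho\in\mathbb R$, determined by $Z$ and an independent seed, such that $G(\rho)=0$ outside $K(\rho)$. Both $G(\rho)$ and $\mathbf 1_{K(\rho)}$ are continuous in $L^2$ as functions of $\rho$. Put
$$s(\rho)=\mathbb P(K(\rho)),\qquad B(\rho)=G(\rho)-\rho-bZ,\qquad\Lambda(\rho)=\sqrt{1.1+0.49\rho^2}.$$
Then:

1. $1/(1+\kappa)\le s(\rho)\le0.272+0.056\rho^2$.
2. $\mathbb EB(\rho)=0$ and $\mathbb EB(\rho)^2\le0.436+0.32\rho^2$.
3. For $\rho'<\rho$, we have $\mathbb E(B(\rho)-B(\rho'))^2\le\int_{\rho'}^{\rho}\Lambda+0.83(\rho-\rho')^2$.

*Proof.* Table 1 in the Appendix lists nodes $0=\rho_0<\dots<\rho_{13}=7.5$ and thresholds $\theta_l,t_l$. Let $K_l$ be the union of the right tail $\{Z\ge\theta_l\}$ and the left tail $\{Z\le-t_l\}$. Put
$$G_l=(c_l+bZ)\mathbf 1_{K_l},$$
where $c_l$ is determined by $\mathbb EG_l=\rho_l$. Add the nodes $8.5,9.5,\dots$, with the thresholds of the last row. Define negative nodes by $\rho_{-l}=-\rho_l$ and $G_{-l}(Z)=-G_l(-Z)$.

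As $l$ increases, the right tail grows and the left tail shrinks. The function $G_l$ is nonnegative on its right tail and nonpositive on its left tail.

Let $\Delta_l=\rho_{l+1}-\rho_l$. The seed consists of independent uniform variables $\omega_l\in[0,1]$. For $\rho=\rho_l+p\Delta_l$ with $0\le p\le1$, set $G(\rho)=(1-p)G_l+pG_{l+1}$ on $K_l\cap K_{l+1}$, and include this intersection in $K(\rho)$. Elsewhere use $(G_{l+1},K_{l+1})$ if $\omega_l<p$, and $(G_l,K_l)$ otherwise. Then $\mathbb EG(\rho)=\rho$, and continuity is clear.

*Parts 1 and 2.* Write $s_l=\mathbb P(K_l)$ and $R_l=\mathbb EB(\rho_l)^2$. The table gives numbers $\sigma_l$ with $\sigma_l+\sigma_{l+1}=\Delta_l$ and
$$\frac1{1+\kappa}\le s_l\le0.272+0.056(\rho_l^2-\sigma_l^2),\qquad R_l\le0.436+0.32\rho_l^2-1.32\sigma_l^2.\tag{2}$$
Between nodes, $s$ is linear and
$$\mathbb EB(\rho)^2\le(1-p)R_l+pR_{l+1}+p(1-p)\Delta_l^2 .$$
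Both parts now follow for $|\rho|\le7.5$, because
$$(1-p)\rho_l^2+p\rho_{l+1}^2-\rho^2=p(1-p)\Delta_l^2\le(1-p)\sigma_l^2+p\sigma_{l+1}^2 .$$
For $|\rho|\ge7.5$, the function $s$ is constant and
$$\mathbb EB(\rho)^2\le(|\rho|-0.4)^2/0.758-\rho^2+0.78\le0.32\rho^2 .$$

*Part 3.* Suppose first that $\rho'<0<\rho$ and $\Delta=\rho-\rho'>3$. Part 2 bounds the left side by $(1.33+0.57\Delta)^2\le\Delta+0.83\Delta^2$, which suffices.

In every other case, all right tails at the nodes involved are disjoint from all left tails at those nodes. Indeed, if $\rho$ and $\rho'$ have the same sign, the two thresholds sum to at least $1.1-0.7$. Otherwise one of $\rho,|\rho'|$ is at most $1.5$ and the other is at most $3$, so the thresholds sum to at least $0.235-0.17$.

Write $Y_l=G_{l+1}-G_l=Y_l^R+Y_l^L$, separating the changes in the right and left tails. Both terms are nonnegative. Define $w_l$ by $\mathbb EY_l^L=w_l\Delta_l$, so that $w_{-l-1}=1-w_l$. The table shows three things:

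- $0\le c_{l+1}-c_l\le1.83\Delta_l$.
- The sequence $w_l$ is nonincreasing.
- The number $\Lambda_l=\mathbb E[Y_l^2;K_l\triangle K_{l+1}]/\Delta_l$ is at most the minimum of $\Lambda$ on $[\rho_l,\rho_{l+1}]$.

Let $l<k$. On the support of $Y_l^R$ we have $Y_k^R=c_{k+1}-c_k$. On the support of $Y_k^L$ we have $Y_l^L=c_{l+1}-c_l$. Hence
$$\mathbb EY_lY_k\le1.83\Delta_l\Delta_k(1-w_l+w_k)\le1.83\Delta_l\Delta_k .$$

Suppose that $[\rho',\rho]$ covers a fraction $p_l$ of the $l$th interval, and split $G(\rho)-G(\rho')$ accordingly. The $l$th piece has second moment at most $p_l\Delta_l\Lambda_l+1.83p_l^2\Delta_l^2$. Since the $\omega_l$ are independent, two different pieces have expected product $p_lp_k\mathbb EY_lY_k$. Summing gives
$$\mathbb E(G(\rho)-G(\rho'))^2\le\int_{\rho'}^\rho\Lambda+1.83(\rho-\rho')^2 .$$
Subtracting the squared mean $(\rho-\rho')^2$ finishes the proof. ∎

## 4 A Gaussian model of the construction

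We look for a coefficient vector of the form
$$v=U(m+b\xi+\text{value corrections})+\text{coefficient corrections}.$$
Here $m>0$ is a deterministic vector of margins, and $\xi$ is noise supported on the set $S$ of Lemma 2.1. Each kind of correction appears as noise on the other side of the transform. This section treats that noise as exactly Gaussian, and Section 5 justifies doing so.

### 4.1 Wick polynomials

Let $P$ be a polynomial and $W$ a centered Gaussian vector. We write ${:}P(W){:}$ for the result of replacing each monomial by its Wick product. For a scalar $W$ of variance $\sigma^2$, this means ${:}W^k{:}=\sigma^k\mathrm{He}_k(W/\sigma)$. We use two standard facts (Janson, 1997).

- Wick products of different degrees are orthogonal. For equal degrees, their inner product is the permanent of the matrix of covariances between their factors.
- Conditional expectation given jointly Gaussian variables acts on a Wick product factor by factor. In particular, a fixed Wick polynomial of a Gaussian process with independent increments is a martingale.

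### 4.2 The recursion

Fix $0<\gamma\le\varepsilon<1$ and an integer $T\ge1/\gamma$. Let $\xi$ have independent $\mathcal N(0,N/|S|)$ entries on $S$ and vanish elsewhere. Put $Z=U\xi$. Every $Z_j$ is standard normal, and $\|\mathrm{Cov}\,Z\|\le1/\delta$.

Let $\zeta$ and $\eta$ be further independent vectors, with independent $\mathcal N(0,1)$ and $\mathcal N(0,\varepsilon)$ entries respectively. We call $Z,\zeta,\eta$ the *sources*.

The model has parameters $\nu,y\in[0,\infty)^N$ and $\lambda\in[0,1]$. Put
$$m_x=\sqrt{\varepsilon+\nu_x}\,/a,\qquad r=Um .$$
At coordinate $j$, use $\zeta_j$ to generate the seed of Lemma 3.2 and an independent bit $\chi_j$ with
$$\mathbb P(\chi_j=0)=\min\{1,(\varepsilon(r_j^2+y_j)-1)_+\}.$$
For an independent $H\sim\mathcal N(0,\varepsilon+y_j)$ and $\rho=r_j+H$, define
$$B_j^0(Z_j,\zeta_j,H)=\chi_jB(\rho),\qquad B_j^1(Z_j,\zeta_j,H)=\chi_j\big(\mathbf 1_{K(\rho)}/s(\rho)-1\big).$$
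Both functions have conditional mean zero given $H$, and $\mathbb E(B_j^1)^2\le\kappa$.

After $H$ is standardized, these functions depend continuously in $L^2$ on $(r_j,y_j)$, and they vanish when $r_j^2+y_j\ge2/\varepsilon$. By compactness, there is a degree $d=d(\varepsilon,\gamma)$ at which all their Hermite expansions can be truncated with mean square error at most $\gamma$. Write the truncations as ${:}P_j^0{:}$ and ${:}P_j^1{:}$. Enlarge $d$ so that $\sum_{k>d}F_k^2\le\gamma$, and put
$$P_x(w)=m_x\sum_{k=2}^d\frac{F_k}{\sqrt{k!}}\Big(\frac{w}{am_x}\Big)^k .$$
The coefficients of all these polynomials are continuous in $(\nu,y)$, and they are bounded in terms of $\varepsilon$ and $d$.

Start from $h^0=0$ and write $\bar t=\min(t,T)$. For $0\le t\le2T$, consider
$$\begin{aligned}
g^t&=\lambda U^T\Big[\eta+{:}P^0(Z,\zeta,\eta+h^{\bar t})+P^1(Z,\zeta,\eta+h^{\bar t})\,(h^t-h^{\bar t}){:}\Big],\\
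h^{t+1}&=U\,{:}P(g^t){:}\ .
\end{aligned}\tag{3}$$
Thus the feedback $h$ influences the choice of monomials until round $T$. Later feedback is absorbed by the monomials already chosen.

The *Gaussian model* reads (3) as a recursion for covariances. The vectors $g^t$ are centered and jointly Gaussian, with the same covariances as their right sides. The same holds for the vectors $h^t$, which are taken independent of the sources. By Section 4.1 and induction, both sequences of right sides are martingales. Hence $g^t$ and $h^t$ have independent increments in $t$.

### 4.3 Matching the margins to the noise

Call $(\nu,y)$ *consistent* for $\lambda$ if $\nu_x=\mathrm{Var}\,g_x^{2T}$ and $y_j=\mathrm{Var}\,h_j^T$ for all $x$ and $j$. We find such parameters by a Leray–Schauder continuation argument.

**Lemma 4.1.** Consistent parameters exist for $\lambda=1$.

*Proof.* We first bound all consistent parameters, for every $\lambda$. Recall Schur's inequality for the entrywise product of positive semidefinite matrices:
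$$\|M\circ M'\|\le\|M\|\max_iM'_{ii}.$$

Let $C=\mathrm{Cov}\,g^{2T}$ and $\widetilde C_{xx'}=C_{xx'}/(a^2m_xm_{x'})$. Consistency gives $\widetilde C_{xx}\le1$. The covariance of ${:}P(g^{2T}){:}$ is $a^{-2}\sum_{k=2}^dF_k^2\,C\circ\widetilde C^{\circ(k-1)}$. Covariances increase with $t$, so
$$\|\mathrm{Cov}\,h^t\|\le0.145\,\|C\|\qquad\text{for all }t .$$

Next expand ${:}P_j^0{:}$ in Hermite polynomials of $Z_j$ and $\zeta_j$, with coefficients depending on $H$. The term of bidegree $(0,0)$ is absent. Each other term has covariance
$$(\mathrm{Cov}\,Z)^{\circ k}\circ I^{\circ l}\circ M',$$
where $M'\succeq0$ has diagonal bounded in terms of $\varepsilon$. The covariance of $\eta+{:}P^0{:}$ therefore has norm at most a constant $L_1(\varepsilon,d,\delta)$.

The term containing $P^1$ is orthogonal to these. Its covariance is $\mathrm{Cov}({:}P^1{:})\circ\mathrm{Cov}(h^{2T}-h^T)$. Thus
$$\|C\|\le L_1+0.145\,\kappa\,\|C\| .$$
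Since $0.145\kappa<1$, all consistent parameters satisfy $\|(\nu,y)\|_\infty\le L$ for a constant $L$.

For $p=(\nu,y)$, let $\Psi_\lambda(p)$ be the vector of variances in the definition of consistency. It is continuous in $(\lambda,p)$, and $\Psi_0=0$. On the cube $[0,2L]^{2N}$, put
$$\lambda(p)=\min\{1,\ 2-\|p\|_\infty/L\}.$$
By Brouwer's theorem, the map $p\mapsto\min\{\Psi_{\lambda(p)}(p),2L\}$ has a fixed point. No coordinate of this point equals $2L$, since that would force $\lambda(p)=0$ and then $p=0$. Hence $p$ is consistent for $\lambda(p)$. It follows that $\|p\|_\infty\le L$, and so $\lambda(p)=1$. ∎

### 4.4 Bounding the energy

Fix consistent parameters with $\lambda=1$. We have little control over the individual variances, but only their averages matter. Put
$$e=\langle m^2\rangle=\langle r^2\rangle,\qquad e_1=e+\langle y\rangle+\varepsilon,\qquad z=\langle\mathrm{Var}(h^{2T}-h^T)\rangle .$$
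Thus $e_1$ is the average second moment of the numbers $r_j+\eta_j+h_j^T$ to which $G$ is applied.

**Lemma 4.2.** With absolute implied constants,
$$e\le0.9915+O(\varepsilon),\qquad z\le0.05533+O(\varepsilon),\qquad e_1\le1.07+O(\varepsilon).$$

*Proof.* Orthogonal maps preserve average variance. Consistency and Lemmas 3.1 and 3.2 therefore give
$$0.935\,e\le0.436+0.32\,e_1+\kappa z+2\varepsilon,\tag{4}$$
$$\langle y\rangle+z\le0.135\,e,\qquad\text{and hence}\qquad e_1\le1.135\,e-z+\varepsilon.\tag{5}$$

It remains to bound $z$. Choose $t<T$ with $\langle\mathrm{Var}(h^{t+1}-h^t)\rangle\le\langle y\rangle/T\le\varepsilon e$, and put $\tau_j=\mathrm{Var}(h_j^T-h_j^t)$. Apply (1) at each $x$ with $q=\mathrm{Var}\,g_x^t/(a^2m_x^2)$, multiply by $m_x^2$, and average. This gives
$$z+\langle\tau\rangle-\varepsilon e\le\langle\mathrm{Var}(h^{2T}-h^{t+1})\rangle\le0.0147\,e+0.22\,(\varepsilon+\kappa z+\langle\Theta\rangle).\tag{6}$$
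Here $\Theta_j$ is the expected conditional variance of ${:}P_j^0(Z_j,\zeta_j,\eta_j+h_j^T){:}$ given the sources and $h^t$.

Hermite truncation can only decrease this variance. Hence $\Theta_j\le\frac12\mathbb E(B(\rho)-B(\rho'))^2$, where $\rho,\rho'$ are conditionally independent copies of $r_j+\eta_j+h_j^T$. Their difference $\Delta\sim\mathcal N(0,2\tau_j)$ is independent of their midpoint $\bar\rho_j$.

The function $\Lambda$ is $0.7$-Lipschitz, so its integral between $\rho$ and $\rho'$ is at most $\Lambda(\bar\rho_j)|\Delta|+0.175\Delta^2$. Part 3 of Lemma 3.2 now yields
$$\Theta_j\le\mathbb E\Lambda(\bar\rho_j)\sqrt{\tau_j/\pi}+1.01\,\tau_j .$$
Completing the square in $\sqrt{\tau_j}$ and averaging, we obtain
$$\langle0.22\,\Theta-\tau\rangle\le\frac{0.22^2\,(1.1+0.49e_1)}{4\pi(1-0.22\times1.01)}\le0.00545+0.00243\,e_1 .$$

For the rest of the proof we omit terms $O(\varepsilon(1+e))$. Substituting the last bound and (5) into (6), and (5) into (4), gives
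$$z\le0.04244\,e+0.01325,\qquad0.5718\,e\le0.436+2.366\,z .$$
These imply $e\le0.9915$ and $z\le0.05533$. Finally,
$$e_1\le1.135\,e-z\le0.86545+3.6965\,z\le1.07 .\qquad∎$$

## 5 From the model to the Hadamard matrix

### 5.1 Tree tensors

Fix a Euclidean space. We define *tree families* $X(1),\dots,X(N)$ of tensors over it by recursion. A one-leaf family consists of vectors with $\sum_iX(i)X(i)^T\preceq I$. From $p\ge2$ tree families we may form
$$X(i)=\sum_kO_{ik}\,w_k\,X_1(k)\otimes\dots\otimes X_p(k),\qquad O\in\{U,U^T\},\quad|w_k|\le1 .$$
Its tree has a new root, whose children are the roots of the $p$ given trees. The tensor indices correspond to the leaves.

For a set $A$ of leaves, let $M_i$ be $X(i)$ written as a matrix whose row indices are those in $A$. The following estimates are in the spirit of the graph sum bounds of Mingo and Speicher (2012).

**Lemma 5.1.**

1. If $A$ is nonempty, then $\sum_iM_iM_i^T\preceq I$. In particular, $\|X(i)\|\le1$.
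2. If $A$ and its complement are nonempty, then $\|M_i\|\le N^{-1/2}$.
3. Identify the leaves of two families $X,X'$ by a bijection that is not induced by an isomorphism of rooted trees. Then $\sum_i(X(i)\cdot X'(i))^2\le1$.

*Proof.* Let $M_{l,k}$ be the corresponding matrix of $X_l(k)$. Since $O$ is orthogonal,
$$\sum_iM_iM_i^T=\sum_kw_k^2\bigotimes_lM_{l,k}M_{l,k}^T.\tag{7}$$
Part 1 follows by induction. Keep the factor of one child that meets $A$, and bound the other factors by the identity.

For part 2, choose distinct children $l,l'$ that meet $A$ and its complement respectively. The operator Cauchy–Schwarz inequality and part 1 give
$$\|M_i\|\le N^{-1/2}\,\Big\|\sum_kM_{l,k}M_{l,k}^T\Big\|^{1/2}\,\Big\|\sum_kM_{l',k}^TM_{l',k}\Big\|^{1/2}\le N^{-1/2}.$$

For part 3, call a nonempty set of leaves a *fan* if it is a single leaf, or the union of the leaf sets of some children of one vertex. We claim that (7) has norm at most $1/N$ whenever $A$ is nonempty and is not a fan. If $A$ lies within one child, this follows by induction. Otherwise $A$ splits some child and meets another. Apply part 2 to the first child and part 1 to the second.

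The fans determine the tree. Indeed, the leaf sets of its vertices are exactly those fans that are nested with, or disjoint from, every fan. After exchanging $X$ and $X'$ if necessary, we can therefore find a fan $A$ of $X$ that is not a fan of $X'$.

Expand the sums at the vertex defining $A$ and at its ancestors. This shows that the columns of all the $M_i$ lie in one subspace of dimension at most $N$. If $Q$ is the projection onto that subspace, then
$$\sum_i(X(i)\cdot X'(i))^2\le\operatorname{tr}\Big(Q\sum_iM_i'M_i'^{\,T}\Big)\le1 .\qquad∎$$

### 5.2 Realizing the model

**Lemma 5.2.** Fix $\delta,\varepsilon,\gamma,T$. On one probability space there are $\xi$, distributed as above, and vectors $Z,\zeta,\eta,g^t,h^t$ with the following properties.

1. For each $x$, the tuple $(g_x^t)_t$ has its law in the Gaussian model. For each $j$, so does $(Z_j,\zeta_j,\eta_j,(h_j^t)_t)$.
2. The equations (3) and $Z=U\xi$ hold up to errors of expected squared norm $o(N)$, uniformly in $f$.

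The Wick polynomials in (3) are formed with the covariances of the model.

*Proof.* Write the sources as linear functions of a standard Gaussian vector $W$, and represent each source coordinate by its vector of coefficients. Run (3) with tensor products in place of Wick products.

No polynomial in (3) has a constant term, and the only linear terms involve sources. Every iterate is therefore a linear combination of tree families. The number and sizes of the trees, and the coefficients, are bounded independently of $N$.

Let $J$ be the linear map sending the basis tensor with indices $i_1,\dots,i_p$ to ${:}W_{i_1}\cdots W_{i_p}{:}$. Applying $J$ to the iterates gives random vectors whose entries have bounded moments of every fixed order.

*Covariances.* The expectation $\mathbb E\,J(X(i))J(X'(i'))$ is the sum of $X(i)\cdot X'(i')$ over all bijections of the leaves. First retain only the bijections induced by tree isomorphisms. Such an isomorphism consists of a bijection between the children of the roots and an isomorphism for each matched pair. The retained sums therefore obey the permanent rule of Section 4.1. By induction on the rounds, they equal the model covariances exactly, for all $i,i'$.

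For $i=i'$, part 3 of Lemma 5.1 shows that the other bijections contribute at most $N^{-1/4}$, except at $O(\sqrt N)$ coordinates. Call the remaining coordinates *good*.

*Gaussian marginals.* We argue as in the contraction criterion of Nualart and Peccati (2005). The product formula for Wick polynomials (Janson, 1997, Chapter 3) states that
$$J(X_1(i))\cdots J(X_p(i))=\sum_DJ(X_D).$$
Here $D$ runs over the partial pairings of indices belonging to different factors, and $X_D$ is the tensor obtained by contracting the paired indices.

Suppose that $D$ joins two factors without pairing all indices of both with each other. By part 2 of Lemma 5.1, their contraction has norm at most $N^{-1/2}$. Contracting with the other factors, one at a time, does not increase this bound. Up to $O(N^{-1/2})$ in $L^2$, only the terms in which whole factors are paired remain, and each such pair contributes its covariance.

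This is the triangular relation that expresses ordinary products of Gaussian variables through Wick products. By induction on $p$, at a good coordinate the image under $J$ of a tensor product of iterates and sources differs by $o(1)$ in $L^2$ from the corresponding Wick polynomial of their images. Hence (3) holds with expected squared error $o(N)$. Taking expectations in the same relation shows that all fixed joint moments at a good coordinate are within $o(1)$ of those of the model.

The model covariances at a single coordinate lie in a bounded set. By compactness and the method of moments, each good tuple can be coupled to one with the exact model law, at distance $o(1)$ in any fixed $L^p$. Make these replacements, and use arbitrary exact copies at the other coordinates. The polynomials have bounded degrees and coefficients, so the additional expected squared errors are $o(N)$. ∎

## 6 The bound on the maximum threshold density

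**Theorem 6.1.** There are absolute constants $n_0$ and $C$ such that every BF in $n\ge n_0$ variables is sign-represented by a polynomial with at most $0.332\times2^n$ monomials and with integer coefficients of total absolute value at most $C\,2^n$. In particular, $\Pi(n)<2^n/3$ for $n\ge n_0$.

*Proof.* Take $S$ from Lemma 2.1 with $2^{-k}\le10^{-5}$. We choose $\varepsilon$ small, then $\gamma$ much smaller, then $T\ge1/\gamma$, and finally $n$ large. Take consistent parameters from Lemma 4.1 and the vectors of Lemma 5.2.

Choose $t$ with $T\le t<2T$ and $\langle\mathrm{Var}(h^{t+1}-h^t)\rangle\le z/T\le\gamma$. Using the untruncated functions, evaluated at $H=\eta+h^T$, define
$$v=r+bZ+\eta+h^t+B^0+B^1\,(h^t-h^T).$$

*Sparsity.* Put $\rho=r_j+\eta_j+h_j^T$. If $\chi_j=1$, then
$$v_j=G(\rho)+\frac{\mathbf 1_{K(\rho)}}{s(\rho)}\,(h_j^t-h_j^T),$$
which vanishes outside $K(\rho)$. Also $\mathbb P(\chi_j=0)\le\varepsilon(r_j^2+y_j)$. By Lemmas 3.2 and 4.2, the expected fraction of nonzero entries of $v$ is at most
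$$0.272+(0.056+\varepsilon)\,e_1\le0.33192+O(\varepsilon).$$
Fix $\varepsilon$ so that this is at most $0.33194$. The same lemmas give $\mathbb E\|v\|^2=O(N)$.

*Positivity.* Replace $B^0,B^1$ by their truncations, and replace the summand $h^t$ by $h^{t+1}$. Lemma 5.2 then gives
$$U^Tv=b\xi+\big(m+g^t+{:}P(g^t){:}\big)+\text{error},$$
where the error has expected squared norm $O(\gamma N)+o(N)$.

Add an independent Gaussian variable to $g_x^t$ to obtain a variable $\hat g$ of variance $a^2m_x^2$. Consistency makes this possible. The $x$th entry of the bracket is the conditional expectation of $m_x+\hat g+{:}P_x(\hat g){:}$ given $g_x^t$. It is therefore within mean square distance $\gamma m_x^2$ of
$$\mathbb E\big[m_xF(\hat g/m_x)\mid g_x^t\big]\ \ge\ \mu:=m_0\sqrt\varepsilon/a .$$

Choose a constant $L_0$ with $\mathbb E(b\xi_x+L_0)_-^2\le\gamma$ for $x\in S$, and put $v'=v+L_0U\mathbf 1_S$. Let $u=(\mu-U^Tv')_+$ be the remaining shortfall. Then $\mathbb E\langle u^2\rangle=O(\gamma)+o(1)$.

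*Choosing an outcome.* By Markov's inequality, $v$ has at most $0.33196N$ nonzero entries with probability at least $6\times10^{-5}$. Hence there is such an outcome in which $\|v\|^2$ and $\langle u^2\rangle$ are both at most $10^5$ times their expectations.

Put $\alpha=\min\{10^{-5},\mu/4\}$. For $\gamma$ small enough and $n$ large, Lemma 2.2 applies to $u$ and provides a vector $w$. Then $v''=v'+w$ satisfies
$$U^Tv''\ge\mu/2,\qquad\|v''\|=O(\sqrt N).$$
It has at most $0.33198N+n\le0.332N$ nonzero entries.

*Integer coefficients.* We use the following theorem of Spencer (1985). There is an absolute constant $C_0$ such that, for every $N\times N$ matrix $M$ with entries in $[-1,1]$ and every $p\in[0,1]^N$, some $p'\in\{0,1\}^N$ satisfies $\|M(p-p')\|_\infty\le C_0\sqrt N$.

Apply this to the fractional parts of $(4C_0/\mu)v''$. For $M$, take $\sqrt N\,U^T$ with the columns outside the support of $v''$ set to zero. Rounding on that support changes each entry of the image under $U^T$ by at most $C_0$, and these entries were at least $2C_0$. The rounded vector therefore sign-represents $f$. Its $\ell_1$ norm is at most $(4C_0/\mu)\sqrt N\,\|v''\|+N=O(N)$. ∎

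**Remark.** The order of the weight cannot be improved. The number of integer vectors of $\ell_1$ norm at most $N/10$ is at most $\binom{2N+\lfloor N/10\rfloor}{\lfloor N/10\rfloor}<2^{0.6N}$. Almost all BFs therefore need larger weight, however many monomials are allowed.

## 7 Conclusion

For large $n$, the maximum threshold density lies between $0.11\times2^n$ and $0.332\times2^n$, and the upper bound is attained with weights of optimal order. The ratio $0.332$ is below the ratios $11/32$ and $26/64$ that Sezener and Oztop (2015) obtained in dimensions five and six.

The result is asymptotic. We have not estimated $n_0$, and the proof gives no new information about $\Pi(6)$. It also relies on Brouwer's theorem, so it does not supply an efficient algorithm. The constant is unlikely to be sharp, since Lemma 4.2 allows all late feedback to fall on the coefficients that absorb it least efficiently. We do not know whether $\Pi(n)/2^n$ converges.

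## 8 Appendix: the nodes of the coefficient rule

For a row with entries $\rho,\theta,t$, put
$$s=\Phi(-\theta)+\Phi(-t),\qquad\mu_1=\varphi(\theta)-\varphi(t),\qquad\mu_2=s+\theta\varphi(\theta)+t\varphi(t).$$
Then $c=(\rho-b\mu_1)/s$ and $R=c^2s-\rho^2+b^2(1-\mu_2)$. For consecutive rows,
$$\Delta_l\Lambda_l=\int_{\theta_{l+1}}^{\theta_l}(c_{l+1}+bu)^2\varphi(u)\,du+\int_{t_l}^{t_{l+1}}(bu-c_l)^2\varphi(u)\,du ,$$
and $\Delta_lw_l$ is the increase of $c\,\Phi(-t)-b\varphi(t)$ from row $l$ to row $l+1$.

The first four columns below are exact, and the others are rounded. The columns marked "bound" are the upper bounds in (2).

| $\rho_l$ | $\sigma_l$ | $\theta_l$ | $t_l$ | $s_l$ | bound | $R_l$ | bound | $c_l$ | $\Lambda_l$ | $w_l$ |
|---|---|---|---|---|---|---|---|---|---|---|
| 0 | 0.1 | 1.10 | 1.10 | 0.27133 | 0.27144 | 0.4215 | 0.4228 | 0 | 1.01 | 0.455 |
| 0.2 | 0.1 | 0.93 | 1.30 | 0.27299 | 0.27368 | 0.4325 | 0.4356 | 0.3159 | 1.03 | 0.363 |
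| 0.4 | 0.1 | 0.78 | 1.54 | 0.27948 | 0.28040 | 0.4632 | 0.4740 | 0.6292 | 1.06 | 0.277 |
| 0.6 | 0.1 | 0.65 | 1.84 | 0.29073 | 0.29160 | 0.5168 | 0.5380 | 0.9478 | 0.99 | 0.182 |
| 0.8 | 0.1 | 0.55 | 2.20 | 0.30506 | 0.30728 | 0.6090 | 0.6276 | 1.3122 | 1.03 | 0.101 |
| 1.0 | 0.1 | 0.46 | 2.70 | 0.32623 | 0.32744 | 0.7293 | 0.7428 | 1.6767 | 1.06 | 0.039 |
| 1.2 | 0.1 | 0.38 | ∞ | 0.35197 | 0.35208 | 0.8794 | 0.8836 | 2.0385 | 1.13 | 0 |
| 1.4 | 0.1 | 0.305 | ∞ | 0.38018 | 0.38120 | 1.0452 | 1.0500 | 2.3803 | 1.25 | 0 |
| 1.6 | 0.1 | 0.235 | ∞ | 0.40710 | 0.41480 | 1.2358 | 1.2420 | 2.6910 | 1.52 | 0 |
| 1.9 | 0.2 | 0.13 | ∞ | 0.44828 | 0.47192 | 1.5191 | 1.5384 | 3.0912 | 1.62 | 0 |
| 2.4 | 0.3 | −0.01 | ∞ | 0.50399 | 0.58952 | 2.1083 | 2.1604 | 3.7330 | 1.70 | 0 |
| 3.2 | 0.5 | −0.17 | ∞ | 0.56749 | 0.83144 | 3.3436 | 3.3828 | 4.7380 | 2.16 | 0 |
| 4.7 | 1.0 | −0.40 | ∞ | 0.65542 | 1.45304 | 5.9283 | 6.1848 | 6.4405 | 2.74 | 0 |
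| 7.5 | 1.8 | −0.70 | ∞ | 0.75804 | 3.24056 | 10.918 | 14.159 | 9.3585 | 0 | 0 |

Table 1: The nodes used in Lemma 3.2.

## References

Amano, K. (2010). New upper bounds on the average PTF density of Boolean functions. In *Algorithms and Computation*, LNCS 6506, 304–315.

Bruck, J., & Smolensky, R. (1992). Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM Journal on Computing*, 21(1), 33–42.

Dudeja, R., Lu, Y. M., & Sen, S. (2023). Universality of approximate message passing with semirandom matrices. *Annals of Probability*, 51. arXiv:2204.04281.

El Alaoui, A., & Sellke, M. (2022). Algorithmic pure states for the negative spherical perceptron. *Journal of Statistical Physics*, 189. arXiv:2010.15811.

Gorini, N., Jones, C., Kunisky, D., & Pesenti, L. (2026). Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

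Ma, J., & Ping, L. (2017). Orthogonal AMP. *IEEE Access*, 5. arXiv:1602.06509.

Mingo, J. A., & Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis*, 262(5), 2272–2288.

Montanari, A. (2019). Optimization of the Sherrington–Kirkpatrick Hamiltonian. In *60th IEEE Symposium on Foundations of Computer Science*.

Nualart, D., & Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Annals of Probability*, 33(1), 177–193.

O'Donnell, R., & Servedio, R. A. (2008). Extremal properties of polynomial threshold functions. *Journal of Computer and System Sciences*, 74(3), 298–312.

Oztop, E. (2006). An upper bound on the minimum number of monomials required to separate dichotomies of $\{-1,1\}^n$. *Neural Computation*, 18(12), 3119–3138.

Oztop, E. (2026). Minimum-density sign representations of Boolean functions beyond the Fourier support. arXiv:2612.33232.

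Oztop, E., & Asada, M. (2022). Combined weight and density bounds on the polynomial threshold function representation of Boolean functions. *Discrete Mathematics*, 345. arXiv:2007.02509.

Sezener, C. E., & Oztop, E. (2015). Minimal sign representation of Boolean functions: Algorithms and exact results for low dimensions. *Neural Computation*, 27.

Spencer, J. (1985). Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289, 679–706.
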